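# Particle Snell envelopes with multiplicative criteria: sharp relative errors over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the particle approximation of the Snell envelope with path dependent multiplicative criteria due to Del Moral, Hu and Oudjane. We assume that ratios of transition densities are bounded, and that each criterion and each gain is at most a fixed multiple of its mean under the Feynman–Kac flow. The criteria may vanish and the value may be exponentially small. With $N$ particles, $n$ dates and $N\gtrsim\log n$, the estimator agrees, up to a relative error of order $\sqrt{\log n/N}$, with the exact envelope of a problem whose gains are rescaled by the errors of the particle normalizing constants. It follows that the relative $L_p$ error is $O(\sqrt{pn/N})$ for $N\gtrsim pn$. Both orders are attained. For $N\gtrsim\sqrt n$, a recalibrated scheme with the same order of cost has relative error $O(\sqrt{\log n/N}+\sqrt n/N)$. For a class of stationary models we also find the limit law of the original estimator as $n$ and $N$ grow together.

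**Key-words:** Snell envelope, particle model, rare events, stochastic mesh, time reversal.

## 1 Introduction

Let $(X_l)_{0\le l\le n}$ be a Markov chain with initial law $\eta_0$ and transitions $M_l$. Given nonnegative gains $f_l$ and criteria $G_l$, we wish to maximize $\mathbb E\big(f_\tau(X_\tau)\prod_{l<\tau}G_l(X_l)\big)$ over stopping times $\tau$. When the criteria describe a knock-out barrier, the value may decay exponentially with the horizon, and only relative errors are informative.

Put $Q_{l+1}(x,dy)=G_l(x)M_{l+1}(x,dy)$. The problem is solved by the recursion
$$v_n=f_n,\qquad v_l=f_l\vee Q_{l+1}v_{l+1}.\tag{1.1}$$
Del Moral, Hu and Oudjane [9] replace $Q_{l+1}$ by a kernel carried by $N$ interacting particles, and obtain an estimator $\widehat v_k$. Their main result [9, Theorem 4.2] bounds its $L_p$ error by $N^{-1/2}$ times a sum over dates involving products of the norms $\|G_l\|$. They remark that these constants should be reducible. In the barrier model of Proposition 5.1(a), their bound is at least of order $2^{n/2}N^{-1/2}$ times the value, which is the accuracy of plain Monte Carlo.

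Without criteria, the scheme is the stochastic mesh of Broadie and Glasserman [5], analysed in [1, 2, 10] and extended to control problems in [3]. Belomestny, Kaledin and Schoenmakers [2, Proposition 3] obtain an absolute $L_1$ error of order $n/\sqrt N$ for a truncated mesh, under a condition on the densities weaker than ours. Without stopping, relative errors are well understood for mixing models. The particle normalizing constant has relative variance $O(n/N)$ when $N\gtrsim n$ [6], and a lognormal limit when $n/N$ converges [4]. These results concern linear functionals and do not control the maximum in (1.1).

We work under condition (H) of Section 2. Let $W_l$ be the ratio of the particle normalizing constant to the true one at date $l$. Let $v_0[W]$ be the exact solution of (1.1) with gains $W_lf_l$, the whole sequence $W$ being treated as known in advance. Our main result, Theorem 4.6, gives
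$$\widehat v_0(x)=v_0[W](x)\,\Big(1+O\big(\sqrt{\log n/N}\big)\Big)\qquad\text{for }N\gtrsim\log n.\tag{1.2}$$
Apart from a logarithm, all growth of the error with the horizon therefore comes from one scalar sequence. This has three consequences.

* The relative $L_p$ error of $\widehat v_0$ is $O(\sqrt{pn/N})$ for $N\gtrsim pn$, however small the value is. This order and the remainder in (1.2) are optimal under (H).
* The scalar sequence can be corrected by a cheap forward simulation. The cost of a relative accuracy $\varepsilon$ then falls from order $n^3\varepsilon^{-4}$ to $O(n^2\varepsilon^{-2}+n\varepsilon^{-4}\log^2n)$.
* In the stationary models of Proposition 5.2, $\widehat v_0/v_0$ converges to the maximum of a geometric Brownian motion.

The proof has two ingredients. The first replaces the robustness lemma of [10], which adds up absolute local errors, by a comparison with a linear problem in which these errors can cancel. It rests on the Doob decomposition, like the dual method of Rogers [14].

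**Lemma 1.1.** *Let $u$ and $\widetilde u$ solve (1.1) with the same gains $F_l\ge0$, for positive kernels $Q_l$ and $\widetilde Q_l$ respectively. Put $a_n=u_n$, $a_l=u_l-Q_{l+1}u_{l+1}$ and $A_l=\sum_{j\ge l}\widetilde Q_{l,j}a_j$. Suppose that $|A_l-u_l|\le\alpha u_l+t_l$ for $k\le l\le n$, with $0\le\alpha\le1/2$ and functions $t_l\ge0$. Then*
$$|\widetilde u_k-u_k|\le4\alpha u_k+4\sum_{l\ge k}\widetilde Q_{k,l}t_l .$$

**Proof.** Put $T_l=\sum_{j\ge l}\widetilde Q_{l,j}t_j$. The function $A_l+T_l$ dominates both $(1-\alpha)F_l$ and $\widetilde Q_{l+1}(A_{l+1}+T_{l+1})$. Hence $(1-\alpha)\widetilde u_l\le A_l+T_l$.

Next we show $A_l\le(1+\alpha)\widetilde u_l+T_l$ by backward induction. This is clear for $l=n$. Where $a_l>0$, we have $u_l=F_l\le\widetilde u_l$ and the hypothesis applies. Where $a_l=0$, we have $A_l=\widetilde Q_{l+1}A_{l+1}$ and the induction assumption applies.

Thus $|\widetilde u_k-A_k|\le\alpha\widetilde u_k+T_k$. So $|\widetilde u_k-u_k|\le\alpha|\widetilde u_k-u_k|+2\alpha u_k+2T_k$, which gives the claim. ∎

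The second ingredient addresses the main difficulty. The exercise regions of $v[W]$ depend on the future of the particle system, so forward martingale estimates do not apply. We show that one particle is almost independent of the rest of its generation and of all later generations. This lets us use martingales in reversed time. We borrow two ideas from differential privacy: that such near independence gives concentration for data dependent test functions [11], and the "clones" argument of Feldman, McMillan and Talwar [12]. Forgetting of the particle system as a whole is studied, with other aims, in [13].

Section 2 states the assumptions and Section 3 describes the schemes. Section 4 proves the main theorem. Section 5 treats optimality and the limit law.

We close with notation. The state spaces $E_l$ are standard Borel. We write $\mu(\phi)=\int\phi\,d\mu$, $\|\cdot\|$ for the uniform norm and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. For kernels, $Q_{j,l}=Q_{j+1}\cdots Q_l$ and $Q_{l,l}=Id$. Empty products equal $1$, and $G_n=1$. For nonnegative numbers $\omega=(\omega_l)$, we let $v_l[\omega]$ solve (1.1) with gains $\omega_lf_l$. It is nondecreasing and positively homogeneous in $\omega$. The constants $C,c>0$ may change from line to line and depend only on the numbers $h,\kappa$ in (H).

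## 2 Multiplicative criteria and change of measure

For a probability $\mu$ on $E_l$, put $\Psi_l(\mu)=G_l\mu/\mu(G_l)$, with $\Psi_l(\mu)=\mu$ if $\mu(G_l)=0$. Put $\Phi_{l+1}(\mu)=\Psi_l(\mu)M_{l+1}$. The Feynman–Kac flow is $\eta_{l+1}=\Phi_{l+1}(\eta_l)$. As in [9], we suppose that $M_l(x,dy)=H_l(x,y)\lambda_l(dy)$ with $H_l>0$. We assume throughout:

**(H)** *The $f_l$ and $G_l$ are bounded, $\eta_l(G_l)>0$, and there are $h\ge2$ and $\kappa\ge1$ such that, for all $l,x,x',y$,*
$$H_l(x,y)\le h\,H_l(x',y),\qquad\|G_l\|\le\kappa\,\eta_l(G_l),\qquad\|f_l\|\le\kappa\,\eta_l(f_l).$$

The first condition is a uniform bound on the norms $\|h_l\|$ that appear in [9, Theorem 4.2]. The other two concern one date at a time. They allow $f_l=0$, and are unaffected if each $f_l$ or $G_l$ is multiplied by its own positive constant. Unlike [9], we do not treat unbounded gains.

For example, take a nondegenerate Gaussian random walk started in a bounded open set $A$, with $E_0$ reduced to the starting point. Let $G_l=1_A$, and let the $f_l$ be multiples of a bounded function that vanishes off $A$ and has positive integral. Collapse $A^c$ to one point, whose transition copies that of a point of $A$. This changes neither the problem nor, before extinction, the algorithm. Then (H) holds with constants independent of $n$.

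We make two normalizations. First, replace $G_l$ by $G_l/\eta_l(G_l)$ and $f_l$ by $f_l\prod_{j<l}\eta_j(G_j)$. This multiplies $v_k$, $v_k[\omega]$ and all the estimators below by one constant. Second, take $\eta_l$ as the reference measure $\lambda_l$. In the proofs we may thus assume
$$\eta_l(G_l)=1,\quad G_l\le\kappa,\quad h^{-1}\le H_l\le h,\quad\eta_l\big(G_lH_{l+1}(\cdot,y)\big)=1.$$
Any two mixtures of the measures $M_l(x,\cdot)$ have a density ratio in $[1/h,h]$. The measure $\eta_l$, for $l\geq1$, is such a mixture. We put $\rho=1-1/h$.

**Lemma 2.1.** *Let $P(x,dy)=g(x)q(x,y)\mu'(dy)$, where $\mu,\mu'$ are probabilities, $g\ge0$, $1/h\le q\le h$, and $\mu(g)=\mu(gq(\cdot,y))=1$ for all $y$. Then*
$$\mu P=\mu',\qquad|P\phi|\le hg\,\mu'(|\phi|),\qquad\mu(|P\phi|)\le\rho\,\mu'(|\phi|)+|\mu'(\phi)|.$$

**Proof.** The first two statements are immediate. For the third, write $q=(q-1/h)+1/h$ and use $\mu\big(g\,(q(\cdot,y)-1/h)\big)=\rho$. ∎

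The lemma applies to $Q_{l+1}$, with $\mu=\eta_l$ and $\mu'=\eta_{l+1}$. Together with $H_l\ge1/h$, it yields
$$h^{-1}G_j\,\eta_l(\phi)\le Q_{j,l}\phi\le hG_j\,\eta_l(\phi)\qquad(j<l,\ \phi\ge0),\tag{2.1}$$
$$\|Q_{j,l}\phi\|\le C\rho^{\,l-j}\|\phi\|\qquad(j\le l,\ \eta_l(\phi)=0).\tag{2.2}$$

## 3 Two particle approximation schemes

We recall the model of [9]. Choose numbers $\epsilon_l\ge0$ with $\epsilon_lG_l\le1$, and set
$$K_{l+1,\mu}(x,\cdot)=\epsilon_lG_l(x)M_{l+1}(x,\cdot)+(1-\epsilon_lG_l(x))\,\Phi_{l+1}(\mu).$$
The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Let $\eta_l^N=N^{-1}\sum_i\delta_{\xi_l^i}$. Given the past, the $\xi_{l+1}^i$ are independent with laws $K_{l+1,\eta_l^N}(\xi_l^i,\cdot)$. The average of these laws is
$$\nu_{l+1}=\Phi_{l+1}(\eta_l^N).$$
Its density is $R_{l+1}(y)=\Psi_l(\eta_l^N)(H_{l+1}(\cdot,y))$. We put $\nu_0=\eta_0$. Our convention for $\Psi_l$ defines the system even if all particles are killed.

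The estimator of [9] is $\widehat v_n=f_n$, $\widehat v_l=f_l\vee\widehat Q_{l+1}\widehat v_{l+1}$, where
$$\widehat Q_{l+1}(x,dy)=G_l(x)\,\frac{H_{l+1}(x,y)}{R_{l+1}(y)}\,\eta_{l+1}^N(dy).$$
Fix a date $k<n$, put $m=n-k$, and define
$$w_l=\frac{\eta_l^N(G_l)}{\eta_l(G_l)},\qquad W_l=\prod_{k<j<l}w_j\quad(k\le l\le n).$$
After normalization we have $\eta_l^N\widehat Q_{l+1}=w_l\,\eta_{l+1}^N$, the identity behind the backward particle model of [8]. Put $\widetilde Q_{l+1}=\widehat Q_{l+1}/w_l$, and $\widetilde Q_{l+1}=0$ if $w_l=0$. When $w_l>0$, Lemma 2.1 applies to $\widetilde Q_{l+1}$ with $\mu=\eta_l^N$, $\mu'=\eta_{l+1}^N$ and $g=G_l/w_l$. We let $\widetilde v_l[\omega]$ solve (1.1) with kernels $\widetilde Q$ and gains $\omega_lf_l$.

For the second scheme, run an independent system of $N'$ particles, forward only. Denote its quantities by $\overline\eta_l,\overline w_l,\overline W_l$. The **recalibrated estimator** is
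$$\check v_n=f_n,\qquad\check v_l=f_l\vee\vartheta_l\,\widehat Q_{l+1}\check v_{l+1},\qquad\vartheta_l=2\wedge\frac{\overline\eta_l(G_l)}{\eta_l^N(G_l)},$$
with $\vartheta_l=2$ if the denominator vanishes. Counting one operation per sample or function evaluation, $\widehat v$ costs $O(nN^2)$ and $\check v$ costs $O(nN^2+nN')$.

## 4 Convergence analysis

We begin with two forward estimates. They are of a classical type [6, 7], and we prove them to cover vanishing criteria and all moments.

**Lemma 4.1.** *Let $\Delta_1,\dots,\Delta_r\ge-1$ be adapted to a filtration $(\mathcal F_j)$, with $\mathbb E(e^{\theta\Delta_j}\mid\mathcal F_{j-1})\le e^{b\theta^2}$ for all real $\theta$. For $p\ge1$,*
$$\Big\|\max_{l\le r}\Big|\prod_{j\le l}(1+\Delta_j)-1\Big|\Big\|_p\le C\sqrt{prb}\;e^{Cprb}.$$

**Proof.** Put $S=\max_l|\sum_{j\le l}\Delta_j|$ and $V=\sum_j\Delta_j^2$. Each product lies in $[0,e^S]$. If $V\le1/4$, it is at least $1-S-V$, since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. In all cases its distance to $1$ is at most $Se^S+2\sqrt V$. The maximal inequality gives $\mathbb P(S>t)\le2e^{-t^2/(4rb)}$, and Minkowski's inequality gives $\|\sqrt V\|_p\le C\sqrt{prb}$. Conclude by Cauchy–Schwarz. ∎

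**Lemma 4.2.** *For $p\ge1$, deterministic $\|\phi\|\le1$, and all $l$ and $y$, the $L_p$ norms of $(\eta_l^N-\eta_l)(\phi)$, $(\nu_l-\eta_l)(\phi)$ and $R_l(y)-1$ are at most $C\sqrt{p/N}$. If $N\ge pm$, then*
$$\big\|\max_l|W_l-1|\big\|_p\le C\sqrt{pm/N}.$$

**Proof.** Assume $\eta_l(\phi)=0$, and put $\Phi_{j,l}=\Phi_l\circ\dots\circ\Phi_{j+1}$. Then
$$\eta_l^N(\phi)=\sum_{j\le l}\big[\Phi_{j,l}(\eta_j^N)-\Phi_{j,l}(\nu_j)\big](\phi).$$
Fix $j$, and put $\psi=Q_{j,l}\phi$, $\chi=Q_{j,l}1$ and $t=\Phi_{j,l}(\eta_j^N)(\phi)$. We have $\eta_j^N(\psi)=t\,\eta_j^N(\chi)$, even if $w_j=0$. So the $j$-th term equals
$$\big[(\eta_j^N-\nu_j)(\psi)-t\,(\eta_j^N-\nu_j)(\chi)\big]\big/\nu_j(\chi).$$
Here $\nu_j(\chi)\ge1/h$ and $\|\chi\|\le\kappa h$. Also $\|\psi\|+|t|\le C\rho^{l-j}$ by (2.2), because $t=\nu_{j+1}(Q_{j+1,l}\phi)/\nu_{j+1}(Q_{j+1,l}1)$ when $j<l$. By Hoeffding's inequality the term has norm at most $C\rho^{l-j}\sqrt{p/N}$. Summing gives the first bound.

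The bounds for $R_l$ and $\nu_l$ follow from
$$R_{l+1}(y)-1=R_{l+1}(y)(1-w_l)+(\eta_l^N-\eta_l)\big(G_lH_{l+1}(\cdot,y)\big).$$

Finally put $\varphi_l=Q_{l,n}1$, $z_l=\nu_l(\varphi_l)\in[1/h,h]$ and $\Delta_l=\eta_l^N(\varphi_l)/z_l-1$. Since $\eta_l^N(\varphi_l)=w_lz_{l+1}$, we have
$$W_l=\frac{z_{k+1}}{z_l}\prod_{k<j<l}(1+\Delta_j)\qquad(l>k).\tag{4.1}$$
Lemma 4.1 applies with $b=C/N$. Moreover $\max_{l>k}|z_l-1|\le(\sum_{l>k}|z_l-1|^2)^{1/2}$, whose norm is at most $C\sqrt{pm/N}$. ∎

We now reverse time. Fix $1\le s\le cN$ and put $\delta=\sqrt{s/N}$. We take $c$ so small that each of the finitely many quantities $C\delta$ below is at most $1/4$. Since $(|Z|-t)^+\le t(|Z|/t)^s$,
$$\|Z\|_s\le C\delta\ \Longrightarrow\ \mathbb P(|Z|>eC\delta)\le e^{-s},\quad\mathbb E(|Z|-eC\delta)^+\le eC\delta e^{-s}.\tag{4.2}$$
For two probability measures, write $\mathsf P'\approx\mathsf P$ if
$$|\mathsf P'(\phi)-\mathsf P(\phi)|\le C\delta\,\big(\mathsf P(\phi)+e^{-s}\big)\qquad\text{for all measurable }0\le\phi\le1.$$
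Up to enlarging $C$, this relation is symmetric and transitive. It is preserved by mixtures and by applying a common Markov kernel. By (4.2), it holds whenever $\|d\mathsf P'/d\mathsf P-1\|_{L_s(\mathsf P)}\le C\delta$.

From now on, relabel each generation by an independent uniform permutation. The empirical measures and the estimators do not change. Let $\mathsf S(\mu_1,\dots,\mu_r)$ be the law of independent draws from $\mu_1,\dots,\mu_r$, listed in uniformly random order. The relabelled system is a Markov chain. From a configuration $\mathbf x$ with empirical measure $\mu$, its transition is
$$\mathsf T(\mathbf x)=\mathsf S\big(K_{l+1,\mu}(x^1,\cdot),\dots,K_{l+1,\mu}(x^N,\cdot)\big).$$

**Lemma 4.3.** *Let $\Xi$ consist of the particles $\xi_l^j$, $j\ne i$, and of all later generations. Then $\mathrm{Law}(\xi_l^i,\Xi)\approx\eta_l\otimes\mathrm{Law}(\Xi)$.*

**Proof.** By exchangeability we take $i=1$.

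*Step 1: changing one law.* Let $r\in\{N-1,N\}$, and let $\mu_1',\mu_1,\dots,\mu_r$ have mutual densities at most $h$. We claim that
$$\mathsf S(\mu_1',\mu_2,\dots,\mu_r)\approx\mathsf S(\mu_1,\mu_2,\dots,\mu_r).\tag{4.3}$$
We use the argument of [12]. Draw independent $Y_j\sim\mu_j$, let $\Lambda$ be the shuffled list, and put $\psi=d\mu_1'/d\mu_1$. The density of the left side with respect to the right side is $\mathbb E(\psi(Y_1)\mid\Lambda)$.

For $j\ge2$, write $\mu_j=h^{-1}\mu_1+\rho\mu_j^*$. Let $J$ consist of $1$ and of the indices drawn from the first component. Given $J$, the $Y_j$ with $j\in J$ are independent with law $\mu_1$, and the law of $\Lambda$ given the draws is symmetric in them. So the density equals $\mathbb E\big(|J|^{-1}\sum_{j\in J}\psi(Y_j)\mid\Lambda\big)$.

Since $\mathbb P(|J|<N/4h)\le e^{-cN}$, the inequalities of Jensen and Hoeffding bound the $L_s$ distance of the density to $1$ by $C\delta+he^{-cN/s}\le C\delta$. This proves (4.3).

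*Step 2: the same generation.* We claim that
$$\mathrm{Law}(\xi_l)\approx\eta_l\otimes\mathrm{Law}(\xi_l^2,\dots,\xi_l^N).\tag{4.4}$$
For $l=0$ there is equality. Otherwise, condition on $\xi_{l-1}$ and put $\mu_j=K_{l,\eta_{l-1}^N}(\xi_{l-1}^j,\cdot)$. The conditional law of $\xi_l$ is $N^{-1}\sum_j\mu_j\otimes\mathsf S_{-j}$, where $\mathsf S_{-j}$ is the shuffle of all the laws except $\mu_j$.

By (4.3), $\mathsf S_{-j}\approx\mathsf S_{-j'}$ for all $j,j'$. Hence $\mathsf S_{-j}\approx\overline{\mathsf S}=N^{-1}\sum_{j'}\mathsf S_{-j'}$, which is the conditional law of $(\xi_l^2,\dots,\xi_l^N)$. So the conditional law of $\xi_l$ is $\approx\nu_l\otimes\overline{\mathsf S}$.

Now integrate over $\xi_{l-1}$. We may replace $\nu_l$ by $\eta_l$, because the density $R_l(y)$ satisfies $\|R_l(y)-1\|_s\le C\delta$ for every $y$. This proves (4.4), and the lemma for $l=n$.

*Step 3: the next generation.* Let $\mathbf x,\mathbf x'$ differ only in the first coordinate, and have empirical measures $\mu,\mu'$. Suppose that $\sum_{j\ge2}G_l(x^j)\ge N/4$. Then the densities of $\Phi_{l+1}(\mu)$ and $\Phi_{l+1}(\mu')$ differ by at most $8\kappa h/N$. So, for every $j$, the density of $K_{l+1,\mu'}(x^j,\cdot)$ with respect to $K_{l+1,\mu}(x^j,\cdot)$ is within $C/N$ of $1$.

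By Lemma 4.1 with $r=N$ and $b=C/N^2$, the product of these $N$ densities is within $C\delta$ of $1$ in $L_s$. We may thus replace $\mu$ by $\mu'$ in all the kernels defining $\mathsf T(\mathbf x)$. By (4.3) we may then replace $x^1$ by $x'^1$. Therefore $\mathsf T(\mathbf x)\approx\mathsf T(\mathbf x')$.

The condition on $\mathbf x$ fails at $\xi_l$ only if $w_l<1/2$. By Lemma 4.2 and (4.2), this has probability at most $4\,\mathbb E(|w_l-1|-1/4)^+\le C\delta e^{-s}$.

*Step 4: conclusion.* Fix $x_*\in E_l$. By Step 3, the joint law of $(\xi_l,\xi_{l+1})$ is $\approx$ the law obtained by drawing $\xi_{l+1}$ from $\mathsf T(x_*,\xi_l^2,\dots,\xi_l^N)$. By (4.4), the latter is $\approx\eta_l\otimes\mathsf P_*$ for some law $\mathsf P_*$. Adding the later generations applies a common kernel, so $\mathrm{Law}(\xi_l^1,\Xi)\approx\eta_l\otimes\mathsf P_{**}$ for some $\mathsf P_{**}$. Taking marginals gives $\mathsf P_{**}\approx\mathrm{Law}(\Xi)$. ∎

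Call a random number or function indexed by $l$ **future-measurable** if it depends measurably on $\xi_{l+1},\dots,\xi_n$ only.

**Lemma 4.4.** *Let $b_l:E_l\to[0,1]$ be future-measurable, and let $I$ be an interval of dates. Then*
$$\mathbb E\Big(\Big|\sum_{l\in I}(\eta_l^N-\eta_l)(b_l)\Big|-C\delta\Big(1+\sum_{l\in I}\eta_l(b_l)\Big)\Big)^+\le C|I|\,\delta e^{-s}.$$

**Proof.** Reveal the particles by decreasing $l$ and, within a generation, by increasing $i$. Let $\pi_{l,i}$ be the conditional law of $\xi_l^i$ given those revealed before it. It has a density $\ell$ with respect to $\eta_l$. Put $\beta_{l,i}=\eta_l\big((|\ell-1|-C\delta)^+\big)$.

Lemma 4.3, tested on $\{\ell>1+C\delta\}$ and on $\{\ell<1-C\delta\}$, gives $\mathbb E\beta_{l,i}\le2C\delta e^{-s}$. Also,
$$|\pi_{l,i}(b_l)-\eta_l(b_l)|\le C\delta\,\eta_l(b_l)+\beta_{l,i}.\tag{4.5}$$
Put $\Sigma=\sum_{l\in I}\eta_l^N(b_l)$ and $\Pi=N^{-1}\sum_{l\in I}\sum_i\pi_{l,i}(b_l)$. A variable $Y\in[0,1]$ with mean $\pi$ satisfies $\mathbb Ee^{\theta(Y-\pi)}\le e^{\theta^2\pi}$ for $|\theta|\le1$. Since $b_l$ is known before generation $l$ is revealed, we obtain
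$$\mathbb E\exp\big(N\delta\,[\pm(\Sigma-\Pi)-\delta\Pi]\big)\le1.$$
Using $t^+\le e^{N\delta t}/(N\delta)$ and $N\delta^2=s\ge1$, we get
$$\mathbb E\big(|\Sigma-\Pi|-\delta\Pi-\delta\big)^+\le2\delta e^{-s}.$$
Combine this with (4.5), summed over $l$ and averaged over $i$. ∎

We can now compare the two envelopes for gains that depend on the future.

**Proposition 4.5.** *Let $\omega_l\ge0$, $k\le l\le n$, be future-measurable, and let $x\in E_k$. With probability at least $1-Cm^3e^{-s}$, we have $\max_{k\le l\le n}|w_l-1|\le C\delta$ and*
$$\big|\widetilde v_k[\omega](x)-v_k[\omega](x)\big|\le C\delta\,v_k[\omega](x).$$

**Proof.** Put $u_l=v_l[\omega]$ and $U_l=\eta_l(u_l)$. Let $a_l,A_l$ be as in Lemma 1.1. The functions $u_l$ and $a_l$ are future-measurable, and $U_l=\sum_{j\ge l}\eta_j(a_j)$ is nonincreasing in $l$. By (H) and (2.1),
$$0\le a_l\le u_l\le\kappa hU_l,\qquad G_lU_{l+1}\le hu_l.\tag{4.6}$$
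Quotients by $U_l$ are set to $0$ when $U_l=0$.

*Step 1: a good event.* For $l<n$ and $y\in E_l$, put
$$r_l(y)=\Big(\Big|(\eta_{l+1}^N-\eta_{l+1})\Big(\frac{H_{l+1}(y,\cdot)\,u_{l+1}}{\kappa h^2U_{l+1}}\Big)\Big|-C\delta\Big)^+,$$
and put $r_n=0$. Lemma 4.4 gives $\mathbb Er_l(y)\le C\delta e^{-s}$ for every $y$. Since $r_l$ is future-measurable with values in $[0,1]$, Lemma 4.3 then gives $\mathbb E\eta_l^N(r_l)\le C\delta e^{-s}$. Also, by Jensen's inequality and Lemma 4.2,
$$\mathbb E\big[\eta_{l+1}^N(|R_{l+1}-1|)^s\big]\le\mathbb E\,\nu_{l+1}(|R_{l+1}-1|^s)\le h(C\delta)^s.$$
Now use these bounds, Lemmas 4.2 and 4.4, and Markov's inequality. Outside an event of probability $Cm^3e^{-s}$, the following hold for all dates and intervals in $[k,n]$:
$$|w_l-1|\le C\delta,\qquad\eta_{l+1}^N(|R_{l+1}-1|)\le C\delta,\qquad r_k(x)+\sum_{l\geq k}\eta_l^N(r_l)\le\delta,\tag{4.7}$$
$$|(\eta_l^N-\eta_l)(u_l)|\le C\delta U_l,\qquad\Big|\sum_{l\in I}\frac{(\eta_l^N-\eta_l)(a_l)}{U_l}\Big|\le C\delta\Big(1+\sum_{l\in I}\frac{\eta_l(a_l)}{U_l}\Big).\tag{4.8}$$
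We work on this good event, where $1/2\le w_l\le2$.

*Step 2: local errors.* Put $D_l=(\widetilde Q_{l+1}-Q_{l+1})u_{l+1}$. Then
$$D_l(y)=G_l(y)\Big[\eta_{l+1}^N\Big(H_{l+1}(y,\cdot)u_{l+1}\Big(\frac1{w_lR_{l+1}}-1\Big)\Big)+(\eta_{l+1}^N-\eta_{l+1})\big(H_{l+1}(y,\cdot)u_{l+1}\big)\Big].$$
By (4.6) and (4.7),
$$|D_l|\le CG_lU_{l+1}(\delta+r_l),\qquad\eta_l^N(|D_l|)\le C\delta U_{l+1}.\tag{4.9}$$

*Step 3: the mean error.* Put $e_l=A_l-u_l$. Then $e_n=0$ and $e_l=D_l+\widetilde Q_{l+1}e_{l+1}$. Since $\eta_j^N\widetilde Q_{j,l}=\eta_l^N$,
$$\eta_j^N(e_j)=\sum_{l\ge j}(\eta_l^N-\eta_l)(a_l)-(\eta_j^N-\eta_j)(u_j).$$
Multiply the second inequality of (4.8) for $I=[j,i]$ by $U_i-U_{i+1}\ge0$, where $U_{n+1}=0$, and sum over $i\ge j$. This gives
$$\Big|\sum_{l\ge j}(\eta_l^N-\eta_l)(a_l)\Big|\le C\delta\Big(U_j+\sum_{l\ge j}\eta_l(a_l)\Big)=2C\delta U_j.$$
Hence $|\eta_j^N(e_j)|\le C\delta U_j$, with no accumulation over dates.

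*Step 4: the pointwise error.* Lemma 2.1, (4.9) and Step 3 give
$$\eta_l^N(|e_l|)\le\rho\,\eta_{l+1}^N(|e_{l+1}|)+C\delta U_{l+1}.$$
As $U$ is nonincreasing, it follows that $\eta_l^N(|e_l|)\le C\delta U_l$. Using Lemma 2.1 again, then (4.9) and (4.6),
$$|e_l|\le|D_l|+2hG_l\,\eta_{l+1}^N(|e_{l+1}|)\le C(\delta+r_l)\,u_l.$$
Apply Lemma 1.1 with $\alpha=C\delta$ and $t_l=Cr_lu_l$. By (4.6) and (4.7),
$$\sum_{l\ge k}\widetilde Q_{k,l}t_l(x)\le Cr_k(x)u_k(x)+CG_k(x)U_{k+1}\sum_{l>k}\eta_l^N(r_l)\le C\delta u_k(x).$$
This completes the proof. ∎

Here is our main result. In ratios of envelopes we set $0/0=1$.

**Theorem 4.6.** *Assume (H), and let the selection parameters be any $\epsilon_l\geq0$ with $\epsilon_lG_l\le1$. Let $0\le k<n$, $m=n-k$ and $x\in E_k$. For $1\le s\le cN$,*
$$\mathbb P\Big(\Big|\frac{\widehat v_k(x)}{v_k[W](x)}-1\Big|>C\sqrt{\frac sN}\Big)\le Cm^3e^{-s}.\tag{4.10}$$
*Moreover, the following hold for every $p\ge1$.*

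*(i) If $N\ge Cp\log(m+1)$, then*
$$\Big\|\frac{\widehat v_k(x)}{v_k[W](x)}-1\Big\|_p\le C\sqrt{\frac{p+\log m}N}.$$

*(ii) If $N\ge Cpm$, then*
$$\|\widehat v_k(x)-v_k(x)\|_p\le C\,v_k(x)\sqrt{\frac{pm}N}.$$

*(iii) If $N\ge Cp\log(m+1)$ and $N'\ge N\vee2pm$, then*
$$\|\check v_k(x)-v_k(x)\|_p\le C\,v_k(x)\Big(\sqrt{\frac{p+\log m}N}+\sqrt{\frac{pm}{N'}}\Big).$$

*The constants depend only on $h$ and $\kappa$.*

**Proof.** Apply Proposition 4.5 to the future-measurable weights
$$\omega_l=\prod_{l<j\le n}(w_j\vee\tfrac12)^{-1},$$
and work on its good event. Put $\omega_l^0=\prod_{k\le j<l}w_j$ and $\Gamma=\prod_{k\le j\le n}w_j$. Backward induction gives $\widetilde v_l[\omega^0]=\omega_l^0\,\widehat v_l$. In particular $\widehat v_k=\widetilde v_k[\omega^0]$.

Now $\Gamma\omega_l/\omega_l^0=w_l$. Also $\Gamma\omega_l/W_l$ equals $w_kw_l$ for $l>k$, and $w_k$ for $l=k$. All these ratios are within $C\delta$ of $1$. By monotonicity and homogeneity, each of the quantities
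$$\widehat v_k(x),\qquad\Gamma\,\widetilde v_k[\omega](x),\qquad\Gamma\,v_k[\omega](x),\qquad v_k[W](x)$$
is within a factor $1\pm C\delta$ of the next. This proves (4.10).

For the moments we need a bound that holds on every outcome. For $l>k$, (H) and (2.1) give
$$\widehat Q_{k,l}f_l\le hG_kW_l\,\eta_l^N(f_l)\le\kappa h^2\,W_l\,Q_{k,l}f_l\le\kappa h^2\,v_k[W].\tag{4.11}$$
Since $\widehat v_k\le\sum_{l\ge k}\widehat Q_{k,l}f_l$, the variable $Z=|\widehat v_k(x)/v_k[W](x)-1|$ is at most $Cm$. Integrating (4.10) therefore gives
$$\|Z\|_p\le C\sqrt{(p+\log m)/N}+Cm\,(Cm^3e^{-cN})^{1/p}.$$
Under the condition in (i), the last term is at most $Ce^{-cN/2p}\le C\sqrt{p/N}$. This proves (i).

Put $Y=\max_l|W_l-1|$. By monotonicity and homogeneity, $|v_k[W]-v_k|\le Yv_k$. Hence
$$|\widehat v_k(x)-v_k(x)|\le v_k(x)\,\big(Y+Z(1+Y)\big).\tag{4.12}$$
Apply Cauchy–Schwarz, then (i) and Lemma 4.2 with exponent $2p$. This proves (ii).

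For (iii), condition on the second system and apply Proposition 4.5 with $\omega_l=\prod_{k\le j<l}\overline w_j$. Since $N'\ge N$, Lemma 4.2 gives $\max_l|\overline w_l-1|\le C\delta$ outside probability $Cme^{-s}$. When both good events occur, $\vartheta_l\widehat Q_{l+1}=\overline w_l\widetilde Q_{l+1}$, so that $\check v_k=\widetilde v_k[\omega]$. Also $\omega_l/\overline W_l\in\{1,\overline w_k\}$. Thus (4.10) holds for the pair $\check v_k$, $v_k[\overline W]$.

We always have $\vartheta_k\le2$ and $\vartheta_jw_j\le\overline w_j$. So the argument of (4.11) gives $\check v_k\le Cm\,v_k[\overline W]$, and (i) holds for this pair too. Conclude by (4.12), applying Lemma 4.2 to the $N'$ particles. ∎

**Remarks.** Fix $p$ and take $k=0$. The choice $N'=N^2$ keeps the cost at $O(nN^2)$. For $N\ge C\sqrt{pn}+Cp\log(n+1)$ it gives relative error $O(\sqrt{\log n/N}+\sqrt n/N)$.

For a target accuracy $\varepsilon$, take instead $N$ of order $\varepsilon^{-2}\log n$ and $N'$ of order $n\varepsilon^{-2}$. The cost is then $O(n^2\varepsilon^{-2}+n\varepsilon^{-4}\log^2n)$. By the next proposition, the original scheme can require $N$ of order $n\varepsilon^{-2}$, hence a cost of order $n^3\varepsilon^{-4}$. We do not claim that $\check v$ keeps the upward bias proved for $\widehat v$ in [9].

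## 5 Optimality and long horizon limit

In this section $k=0$ and $\epsilon_l=0$.

**Proposition 5.1.** *Let $n\ge2$. There are models satisfying (H) with $h\le3$ and $\kappa\le2$, and starting points $x$, with the following properties.*

*(a) In the first, $\|\widehat v_0(x)/v_0(x)-1\|_p\ge c\sqrt{pn/N}$ for $2\le p\le N$.*

*(b) In the second, $\check v_0=\widehat v_0$ and $v_0[W]=v_0=1$. Moreover $\|\widehat v_0(x)-1\|_p\ge c\sqrt{(p+\log n)/N}$ for $p\geq1$ and $N\ge8\vee(p+\log n)$.*

**Proof.** (a) Let the $X_l$ be independent and uniform on $\{0,1\}$. Take $G_l=1_{\{1\}}$ and $f_l=0$ for $l<n$, and $f_n=1_{\{1\}}$. Then $v_0(1)=2^{-n}$. The term $l=n-1$ in the bound of [9, Theorem 4.2] is already of order at least $2^{-n/2}N^{-1/2}$.

With independent uniform signs $\sigma_{l,i}$,
$$\widehat v_0(1)/v_0(1)-1=\prod_{l=1}^n\Big(1+N^{-1}\sum_i\sigma_{l,i}\Big)-1.$$
This polynomial has nonnegative coefficients, and its linear part is $S=N^{-1}\sum_{l,i}\sigma_{l,i}$. Monomials in the signs have nonnegative expectations, so its even moments dominate those of $S$. Finally $\|S\|_p\ge c\sqrt{pn/N}$. For other $p$, use the largest even integer below $p$.

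(b) Take $E_l=\{-1,1\}$, $G_l=f_l=1$ and $\eta_0$ uniform. With respect to the uniform law, let $H_l=1$ for odd $l$ and $H_l(x,y)=1+xy/2$ for even $l$. Then $w_l=\vartheta_l=1$.

Let $\alpha_l$ be the mean of $\eta_l^N$. For odd $l<n$, a direct calculation gives
$$\widehat Q_{l+1}1(y)-1=\frac{(\alpha_{l+1}-\alpha_l/2)(y-\alpha_l)}{2-\alpha_l^2/2}.$$
The sequence $\eta_l^N(\widehat v_l)$ is nonincreasing, and $\widehat v_0(x)\ge\eta_1^N(\widehat v_1)$. Also $\widehat v_l\ge1\vee\widehat Q_{l+1}1$. Therefore
$$\widehat v_0(x)-1\ge\tfrac14\max_{l<n\text{ odd}}(1-\alpha_l^2)\,|\alpha_{l+1}-\alpha_l/2|.$$
The $\lfloor n/2\rfloor$ pairs $(\alpha_l,\alpha_{l+1})$ are independent, and $\mathbb P(|\alpha_l|\le1/2)\ge1/2$. Given $\alpha_l$, the variable $\alpha_{l+1}$ is an average of $N$ independent signs with mean $\alpha_l/2$.

By the lower bound for binomial tails, each term exceeds $c\sqrt{s/N}$ with probability at least $ce^{-s}$, for $1\le s\le N$. With $s=p+\log n$, the maximum does so with probability at least $ce^{-p}$. ∎

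The transition at $N\asymp n$ is not peculiar to example (a). Consider a stationary model satisfying (H), with $M_l=M$, $G_l=G$ for $l<n$, and $\eta_l=\eta$. Take gains $f_l=\eta(G)^{-l}f$, where $\eta(f)>0$ and $f$ is at most a multiple of $G$. After normalization, the gains are all equal to $f$.

By (2.2), $Q^l1$ converges uniformly to a function $\varphi$ with $Q\varphi=\varphi$, $\eta(\varphi)=1$ and $G/h\le\varphi\le hG$. Suppose that $G$ is not $\eta$-a.e. constant. Then $\sigma^2=\eta(\varphi^2)-1>0$. Let $\gamma$ be the $\eta$-essential supremum of $f/\varphi$ on $\{\varphi>0\}$.

**Proposition 5.2.** *In this model, let $G(x)>0$ and $f(x)\le\gamma\varphi(x)$. Let $n,N\to\infty$ with $(\log n)/N\to0$ and $n/N\to t\in[0,\infty]$. Then, for a standard Brownian motion $B$,*
$$\frac{\widehat v_0(x)}{v_0(x)}\ \Longrightarrow\ \sup_{0\le u\le t}\exp\big(\sigma B_u-\sigma^2u/2\big).$$
*For $t=\infty$, the limit has tail $1/y$, $y\ge1$, whatever the model in this class.*

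**Proof.** By (4.10), we may replace $\widehat v_0$ by $v_0[W]$. Let $(Y_l)$ be the chain on $\{\varphi>0\}$ started at $x$ with kernel $Q(y,dy')\varphi(y')/\varphi(y)$. This kernel dominates $h^{-2}\varphi\eta$. Since $f$ vanishes where $\varphi$ does, we have, for deterministic $\omega$,
$$v_0[\omega](x)=\varphi(x)\sup_\tau\mathbb E\big(\omega_\tau\,(f/\varphi)(Y_\tau)\big).$$
Given $0<\varepsilon<\gamma$ and an interval $I\subset[1,n]$, stop at the first visit to $\{f/\varphi>\gamma-\varepsilon\}$ during $I$. For some $b=b(\varepsilon)>0$, this gives the lower bound in
$$(\gamma-\varepsilon)\big(1-(1-b)^{|I|}\big)\min_I\omega_l\le\frac{v_0[\omega](x)}{\varphi(x)}\le\gamma\max_l\omega_l.\tag{5.1}$$
The upper bound is immediate. In particular, $v_0(x)\to\gamma\varphi(x)$.

The identity (4.1) also holds with $\varphi_l=\varphi$. Write it as $W_l=(z_1/z_l)L_l$, where $L$ is a nonnegative martingale with mean $1$. By Lemma 4.2, Hoeffding's inequality and $\log n=o(N)$, we have $\max_{l\le n}(|z_l-1|+|\Delta_l|)\to0$ in probability. Uniformly in $l$, we also have $\mathbb E\Delta_l^4\le C/N^2$ and
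$$N\,\mathbb E(\Delta_l^2\mid\text{past})=\nu_l(\varphi^2)/z_l^2-1\longrightarrow\sigma^2\quad\text{in }L_1.$$
The martingale invariance principle, and the expansion of $\log(1+\Delta_l)$ to second order, now show that $L_{\lfloor uN\rfloor}$ converges in law to $\exp(\sigma B_u-\sigma^2u/2)$, uniformly on compact intervals.

For $0<t<\infty$, apply (5.1) to an interval of length $\lfloor\sqrt N\rfloor$ next to a maximizer of $L$. The oscillation of $L$ on such intervals tends to $0$, and the result follows. For $t=0$, use Lemma 4.2.

For $t=\infty$, restrict the lower bound to $l\le TN$ and let $T\to\infty$. The supremum of the limiting exponential martingale has tail $1/y$. Doob's inequality $\mathbb P(\max_lL_l>y)\le1/y$ gives the matching upper bound. ∎
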